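# Sharp Moment Comparisons for General Functions of Independent and Dependent Random Variables with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Liu (2024) bound the moments of a function of independent variables by those of a sum whose terms are suprema over the remaining arguments. We remove both the suprema and the independence. If the sample satisfies a modified log-Sobolev inequality, then for every $p\ge2$ the centered function is bounded in $L_p$ by $e$ times a Poisson sum of its centered conditional versions. The constant $e$ is optimal, even for independent variables, and both the range of $p$ and the randomized number of summands are needed. For independent variables and $p\ge3$, we also prove an exact comparison, with constant one, in which the supremum stands outside the sum and the expectation. We apply these results to bounded, Bernstein, weak-exponential and polynomial-moment variables, and to learning from dependent data.

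**Keywords:** Concentration inequality, heavy tails, modified log-Sobolev inequality, optimal constant

## 1. Introduction

Many guarantees in statistics and learning theory rest on showing that $Z=f(X)-\mathbb Ef(X)$ is small, where $X=(X_1,\dots,X_n)$ is the sample. The standard tool is the bounded difference inequality (McDiarmid, 1998). If the $X_i$ are independent and changing the $i$-th argument moves $f$ by at most $c_i$, then

$$\mathbb P(Z>t)\le\exp\Big(-\frac{2t^2}{\sum_ic_i^2}\Big),\qquad t\ge0 .$$

Several works weaken this assumption. Maurer (2012) replaces the ranges by the sum of conditional variances in a Bernstein-type bound. Kontorovich (2014) and Maurer and Pontil (2021) allow sub-Gaussian and sub-exponential differences, and Birrell (2026) allows non-uniform Orlicz conditions. Eshima et al. (2026) control the upper tail of a function that is bounded above. These results give exponential decay, so they cannot describe a heavy tail.

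Li and Liu (2024) work with moments instead. Write $f_i(X)(x)$ for the centered variable obtained by freezing all arguments but the $i$-th at $x$. Their Theorems 4 and 5 give, for independent variables and $p\ge1$,

$$\|Z\|_p\le2\Big\|\sum_i\sup_x|f_i(X)(x)|\Big\|_p,\qquad \|Z\|_p\le\Big\|\sum_i\epsilon_iF_i(X_i,X_i')\Big\|_p. \tag{1}$$

Here the $\epsilon_i$ are random signs, and $F_i$ bounds the effect of resampling $X_i$, uniformly in the other arguments; see also Adamczak (2008). Remark 10 explains the absolute values. Both bounds charge each coordinate its own worst case, and both require independence.

Other moment methods address parts of this problem. Hitczenko (1994) decouples martingale differences up to an absolute constant, but these differences must then be estimated. Boucheron et al. (2005) bound $\|Z\|_p$ by $\sqrt p$ times the norm of an Efron–Stein square function. Adamczak et al. (2022) extend that bound to laws with a modified log-Sobolev inequality. The factor $\sqrt p$ is wasteful when one large jump causes the deviation. For sums, in contrast, exact comparisons with infinitely divisible laws are known (Utev, 1985; Bentkus, 2004; Pinelis, 2009).

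This paper proves sharp comparisons for general functions. To our knowledge, the following three results are new.

- Theorem 7 needs neither a supremum nor independence, and has constant $e$ for all $p\ge2$.
- Theorem 8 shows that, for independent variables under a bound on the total conditional law, sums are extremal among all functions.
- Theorem 9 shows that the constants and the ranges of $p$ are sharp.

Section 2 develops the framework. Section 3 specializes it to four classes of variables, Section 4 treats learning problems, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. A General Framework

We fix the notation and then prove the two comparisons.

### 2.1 Notations

Let $X$ take values in a product of Polish spaces, and let $f(X)$ be integrable. The coordinates may be dependent unless stated otherwise. We write $\mathbb E_i$ and $\mathrm{Cov}_i$ for expectation and covariance given $(X_j)_{j\ne i}$. Also $y_+=\max(y,0)$, and $\mathrm{Ent}(g)=\mathbb Eg\log g-\mathbb Eg\log\mathbb Eg$. Conditions on $x$ need only hold almost everywhere.

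**Definition 1** *Let $X_i'$ have the conditional law of $X_i$ given $X_j=x_j$ for $j\ne i$. The $i$-th centered conditional version of $f$ at $x$ is*

$$\xi_i(x)=f(x_1,\dots,X_i',\dots,x_n)-\mathbb Ef(x_1,\dots,X_i',\dots,x_n).$$

Thus $\xi_i(x)$ has the conditional law of $Z-\mathbb E_iZ$, which does not depend on $x_i$. For independent coordinates it is distributed as $f_i(X)(x)$.

**Definition 2** *The vector $X$ satisfies the modified log-Sobolev inequality $\mathrm{MLS}(\kappa)$ if*

$$\mathrm{Ent}(g)\le\kappa\sum_i\mathbb E\,\mathrm{Cov}_i(g,\log g)$$

*for all positive $g=g(X)$ bounded away from $0$ and $\infty$.*

Since $\mathrm{Ent}(g)\le\mathrm{Cov}(g,\log g)$, this condition follows from approximate tensorization of entropy. It therefore holds in the following cases:

- independent coordinates, with $\kappa=1$ (Boucheron et al., 2013);
- high-temperature spin systems (Caputo et al., 2015);
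- densities $e^{-U}$ with $0\prec aI\preceq\nabla^2U\preceq bI$, with $\kappa=b/a$ (Ascolani et al., 2024).

It is invariant under bijections of the individual coordinates. The last case thus includes Gaussian copulas with arbitrarily heavy continuous marginals.

**Definition 3** *(i) For $\lambda>0$, the Poisson sum of $f$ is*

$$S_\lambda=\sum_{i=1}^n\sum_{k=1}^{N_i}\epsilon_{ik}\,\xi_{ik}(X).$$

*Given $X=x$, all variables on the right are independent, the $N_i$ are Poisson with mean $\lambda$, the $\epsilon_{ik}$ are uniform signs, and the $\xi_{ik}(x)$ are copies of $\xi_i(x)$.*

*(ii) For a finite measure $K$ on $\mathbb R$, let $W_K$ be the centered infinitely divisible variable with*

$$\log\mathbb Ee^{\mathrm i\omega W_K}=\int\frac{e^{\mathrm i\omega v}-1-\mathrm i\omega v}{v^2}\,K(dv).$$

*The integrand is $-\omega^2/2$ at $v=0$.*

For example, $K=\sigma^2\delta_0$ gives a Gaussian variable. If $K(dv)=nv^2\,\mathbb P(\eta\in dv)$ with $\eta$ centered, then $W_K$ is a sum of a Poisson$(n)$ number of copies of $\eta$.

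### 2.2 Main Results

We need three lemmas. The first is a Beckner inequality. Up to an absolute factor it is Theorem 2.1 of Adamczak et al. (2022); see also Gao et al. (2026). We include a proof for the constant that we use.

**Lemma 4** *Under $\mathrm{MLS}(\kappa)$, for $1<q\le2$ and nonnegative $g\in L_q$,*

$$\mathbb Eg^q-(\mathbb Eg)^q\le q\kappa\sum_i\mathbb E\,\mathrm{Cov}_i(g,g^{q-1}).$$

**Proof** By truncation and continuity, we may assume that $g$ is bounded and $q<2$. Put $\phi_a(y)=(y+a)\log(1+y/a)-y$. Scaling, and then integration in $y$, show that for some $c_q\in(0,\infty)$,

$$\int_0^\infty a^{q-2}\log(1+y/a)\,da=c_qy^{q-1},\qquad\int_0^\infty a^{q-2}\phi_a(y)\,da=\frac{c_q}qy^q .$$

The function $\phi_a(y)$ differs from $(y+a)\log(y+a)$ by an affine function. Hence

$$\mathbb E\phi_a(g)-\phi_a(\mathbb Eg)=\mathrm{Ent}(g+a)\le\kappa\sum_i\mathbb E\,\mathrm{Cov}_i\big(g,\log(1+g/a)\big).$$

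Integrate this against $a^{q-2}\,da$. ■

The second lemma produces the constant $e$. For $z\ge0$ and $p\ge2$, put

$$A(z,v)=|v|\big((z+|v|)^{p-1}-z^{p-1}\big)=(p-1)v^2\int_0^1(z+\tau|v|)^{p-2}d\tau .$$

**Lemma 5** *Let $S=\sum_k\epsilon_kv_k$, where the $v_k$ are the points of a Poisson process on $\mathbb R$ with finite intensity $\nu$, and the $\epsilon_k$ are independent uniform signs. For $p\ge3$ and $z\ge0$,*

$$\frac12\int A(z,v)\,\nu(dv)\le\Big(1-\frac3{2p}\Big)z^p+e^{p-1}\,\mathbb ES_+^p .$$

**Proof** We may assume $S\in L_p$, so that $\int|v|^pd\nu<\infty$. By homogeneity, and monotonicity when $z=0$, we may take $z=1$. Let $D$ be the left side, $m=p-1$ and $\theta=1-3/(2p)$. Define

$$F(y)=\begin{cases}e^{m(y-1)},&y\le1,\\ y^m,&y\ge1,\end{cases}\qquad w=\min(F,1).$$

The function $F$ is increasing, convex and log-concave. For $v\ge0$,

$$F(y+v)-F(y)\ge w(y)\big((1+v)^m-1\big),$$

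by log-concavity if $y\le1$ and by convexity if $y\ge1$. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) now gives

$$\mathbb E\,SF(S)=\frac12\int|v|\,\mathbb E\big[F(S+|v|)-F(S-|v|)\big]\nu(dv)\ge D\,\mathbb Ew(S).$$

Next, $yF(y)\le\theta w(y)+y_+^p$ for all $y$. This is clear outside $(0,1)$. For $y=1-\delta\in(0,1)$, the inequality $e^\delta\ge1+\delta$ gives

$$\frac{yF(y)-y^p}{w(y)}=(1-\delta)\Big(1-\big((1-\delta)e^\delta\big)^m\Big)\le\min(1-\delta,\,m\delta^2).$$

If $\delta\ge3/(2p)$, then $1-\delta\le\theta$. Otherwise $m\delta^2\le9(p-1)/(4p^2)\le1/2\le\theta$.

It follows that $(D-\theta)\,\mathbb Ew(S)\le\mathbb ES_+^p$. The even part of $w$ equals $e^{-m}\cosh(my)$ for $|y|\le1$, and is at least $1/2$ elsewhere. Since $S$ is symmetric, $\mathbb Ew(S)\ge e^{-m}$, and the lemma follows. ■

For the third lemma, let $h(y)=y_+^p$ or $h(y)=|y|^p$, with $p\ge3$. Put

$$\psi_y(v)=\int_0^1(1-\tau)\,h''(y+\tau v)\,d\tau .$$

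This function is nonnegative and convex in each of $y$ and $v$. For centered $\xi$, Taylor's formula gives $\mathbb Eh(y+\xi)-h(y)=\mathbb E\,\xi^2\psi_y(\xi)$.

**Lemma 6** *Let the $X_i$ be independent. Suppose that, for a finite measure $K$ and an integrable function $\rho\ge0$,*

$$\sum_i\mathbb E\big[\xi_i(x)^2\psi_y(\xi_i(x))\big]\le\int\psi_y\,dK+\rho(x)\quad\text{for all }x\text{ and all }y\in\mathbb R. \tag{2}$$

*Then $\mathbb Eh(Z-s)\le\mathbb Eh(W_K-s)+\mathbb E\rho(X)$ for every $s\in\mathbb R$.*

**Proof** We may assume $\mathbb Eh(W_K)<\infty$, which is equivalent to $\int h''dK<\infty$ (Sato, 1999, Theorem 25.3). Taking $y=0$ in (2) shows that $\mathbb Eh(Z-\mathbb E_iZ)<\infty$ for each $i$. Since $Z=\sum_i\mathbb E[Z-\mathbb E_iZ\mid X_1,\dots,X_i]$, we also have $\mathbb Eh(Z)<\infty$.

Let $(W_t)$ be an independent Lévy process with $W_1=W_K$, and put $u_t(y)=\mathbb Eh(y+W_{1-t})$. The generator of $(W_t)$ maps $h$ to the continuous function $y\mapsto\int\psi_y\,dK$, which is at most a constant times $1+h(y)$. Doob's inequality makes $\sup_{t\le1}h(y+W_t)$ integrable. Thus Dynkin's formula applies, and

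$$-\partial_tu_t(y)=\mathbb E\int\psi_{y+W_{1-t}}\,dK .$$

This is again at most a constant times $1+h(y)$, which justifies the differentiation below. Define

$$\Delta_i(y,x)=\mathbb Eu_t(y+\xi_i(x))-u_t(y)=\mathbb E\big[\xi_i(x)^2\psi_{y+W_{1-t}}(\xi_i(x))\big].$$

It is convex in $y$ and does not depend on $x_i$. By (2),

$$\partial_tu_t(y)+\sum_i\Delta_i(y,x)\le\rho(x). \tag{3}$$

For $I\subset\{1,\dots,n\}$, let $Z_I=\mathbb E[Z-s\mid X_j,\,j\in I]$. Fix $i$ and put $J=I\setminus\{i\}$. By independence, $Z_{I\cup\{i\}}$ is a conditional expectation of $Z_J+Z-\mathbb E_iZ$, and $Z_J=\mathbb E_iZ_I$. Two applications of Jensen's inequality give

$$\mathbb Eu_t(Z_{I\cup\{i\}})-\mathbb Eu_t(Z_{I\setminus\{i\}})\le\mathbb E\Delta_i(Z_J,X)\le\mathbb E\Delta_i(Z_I,X). \tag{4}$$

Let $\pi_t(I)=t^{|I|}(1-t)^{n-|I|}$ and $\varphi(t)=\sum_I\pi_t(I)\,\mathbb Eu_t(Z_I)$. The product rule, (4) and (3) yield

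$$\varphi'(t)=\sum_I\pi_t(I)\,\mathbb E\Big[\partial_tu_t(Z_I)+\sum_i\big(u_t(Z_{I\cup\{i\}})-u_t(Z_{I\setminus\{i\}})\big)\Big]\le\mathbb E\rho(X).$$

Finally, $\varphi(0)=\mathbb Eh(W_K-s)$ and $\varphi(1)=\mathbb Eh(Z-s)$. ■

We can now state the comparison without suprema or independence.

**Theorem 7** *If $X$ satisfies $\mathrm{MLS}(\kappa)$, then for all $p\ge2$,*

$$\|f(X)-\mathbb Ef(X)\|_p\le e\,\|S_{4\kappa}\|_p .$$

*The same inequality holds with positive parts on both sides.*

**Proof** Write $S=S_{4\kappa}$, $\xi_i=\xi_{i1}(X)$ and $q=p/(p-1)$. Assume $S\in L_p$. Averaging first over the signs gives

$$\mathbb E[S^2\mid X]=4\kappa\sum_i\mathbb E[\xi_i^2\mid X],\qquad\mathbb E|S|^p\ge4\kappa\sum_i\mathbb E|\xi_i|^p. \tag{5}$$

Since $S$ is symmetric, it suffices to prove $\|Z_+\|_p\le e\|S_+\|_p$ and apply it to $f$ and $-f$.

*Step 1: integrability.* Suppose that $Y\in L_p$ is nonnegative, and that $Y$ and $Z-Y$ are nondecreasing functions of $Z$. Then $\mathrm{Cov}_i(Y^{p-1},Z-Y)\ge0$. Lemma 4 with $g=Y^{p-1}$ therefore gives

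$$\mathbb EY^p-(\mathbb EY^{p-1})^q\le Q(Y):=q\kappa\sum_i\mathbb E\big[(Z-\mathbb E_iZ)Y^{p-1}\big]. \tag{6}$$

Take $Y=\min((Z-s_0)_+,k)$, where $s_0$ is a median of $Z$. Hölder's inequality on both sides of (6) yields

$$(1-2^{-q/p})\|Y\|_p\le q\kappa\sum_i\|\xi_i\|_p.$$

The right side is finite by (5). Letting $k\to\infty$, and repeating the argument for $-Z$, shows that $Z\in L_p$.

*Step 2: a bound on $Q$.* Suppose, for a contradiction, that $b:=\|Z_+\|_p>e\|S_+\|_p$. For $s\ge0$, put

$$Y=(Z+s)_+,\qquad R=R(s)=\|Y\|_p,\qquad u=R/b\ge1 .$$

Then $\|S_+\|_p\le R/(eu)$. We claim that

$$Q(Y)\le a^2u^{-2}R^p,\qquad a=5/6. \tag{7}$$

Let $z_i=\mathbb E_iZ+s$. Because $\xi_i$ is conditionally centered,

$$\mathbb E\big[(Z-\mathbb E_iZ)Y^{p-1}\big]=\mathbb E\Big[\xi_i\big((z_i+\xi_i)_+^{p-1}-(z_i)_+^{p-1}\big)\Big]\le\mathbb EA\big((z_i)_+,\xi_i\big).$$

First let $p\ge3$. Then $A(\cdot,v)$ is nondecreasing and convex, and $(z_i)_+\le\mathbb E_iY$. The conditional law of $\xi_i$ does not involve $X_i$, so Jensen's inequality gives

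$$\mathbb EA\big((z_i)_+,\xi_i\big)\le\mathbb EA(Y,\xi_i)\le u^{p-2}\,\mathbb EA(Y/u,\xi_i).$$

Apply Lemma 5 given $X=x$, with $z=Y/u$ and $\nu=4\kappa\sum_i\mathrm{Law}(\xi_i(x))$. This yields

$$Q(Y)\le\frac q2\Big(1-\frac3{2p}+\frac1e\Big)u^{-2}R^p\le\frac{1+1/e}2\,u^{-2}R^p .$$

The last step uses $1+1/e\le3/2$. Since $(1+1/e)/2<25/36$, (7) follows.

Now let $2\le p<3$. Subadditivity of $y^{p-2}$ and the bound $(z_i)_+\le Y+|Z-\mathbb E_iZ|$ give

$$A(z,v)\le(p-1)v^2z^{p-2}+|v|^p,\qquad(z_i)_+^{p-2}\le\mathbb E_iY^{p-2}+\mathbb E\big[|\xi_i|^{p-2}\mid X\big].$$

The product of the conditional moments of $|\xi_i|$ of orders $2$ and $p-2$ is at most the one of order $p$. Hence

$$\mathbb EA\big((z_i)_+,\xi_i\big)\le(p-1)\,\mathbb E[Y^{p-2}\xi_i^2]+p\,\mathbb E|\xi_i|^p.$$

By (5), Hölder's inequality and $\|S\|_p=2^{1/p}\|S_+\|_p$,

$$Q(Y)\le\frac p4R^{p-2}\|S\|_p^2+\frac{pq}4\|S\|_p^p\le\frac{p2^{2/p}+2pq}{4e^2}\,u^{-2}R^p\le\frac{15}{4e^2}\,u^{-2}R^p .$$

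This proves (7) in the second case.

*Step 3: integration over the shift.* The function $R$ is continuously differentiable, with $R'=\mathbb EY^{p-1}/R^{p-1}\in(0,1]$. By (6) and (7),

$$1-R'\le1-(R')^q\le\frac{a^2b^2}{R^2},\qquad\text{so}\qquad1\le R'\Big(1+\frac{a^2b^2}{R^2-a^2b^2}\Big).$$

Integrating over $[0,s]$, with $R(0)=b$, gives

$$s\le R(s)-b+\int_b^\infty\frac{a^2b^2}{y^2-a^2b^2}\,dy=R(s)-b\Big(1-\frac5{12}\log11\Big).$$

Since $\log11<12/5$, the difference $R(s)-s$ is bounded below by a positive number. But as $s\to\infty$ it converges to the derivative of $t\mapsto\|(1+tZ)_+\|_p$ at zero, which is $\mathbb EZ=0$. This is the desired contradiction. ■

For independent variables, a uniform bound on the total conditional law lowers the constant to one.

**Theorem 8** *Let the $X_i$ be independent, and let $K$ be a finite measure such that*

$$\sup_x\sum_i\mathbb E\big[\xi_i(x)^2\,\mathbb 1\{\xi_i(x)\ge v\}\big]\le K([v,\infty))\quad\text{for all }v\in\mathbb R. \tag{8}$$

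*Then for all $p\ge3$ and $s\in\mathbb R$,*

$$\big\|(f(X)-\mathbb Ef(X)-s)_+\big\|_p\le\big\|(W_K-s)_+\big\|_p .$$

**Proof** For $h(y)=y_+^p$, the function $\psi_y$ is continuous, nonnegative and nondecreasing. Each set $\{\psi_y\ge t\}$ is therefore empty, equal to $\mathbb R$, or of the form $[v,\infty)$. Apply (8) to these sets and integrate over $t>0$. This gives (2) with $\rho=0$, so Lemma 6 applies. ■

The next theorem is proved in Appendix A.

**Theorem 9** *Fix any $c>0$.*

*(i) If $\|Z\|_p\le C\|S_c\|_p$ holds for all $p\ge2$ and all functions of independent variables, then $C\ge e$.*

*(ii) For $1\le p<2$, no constant $C_p$ makes $\|Z\|_p\le C_p\|S_{c\kappa}\|_p$ valid for all $\kappa$ under $\mathrm{MLS}(\kappa)$.*

*(iii) Under $\mathrm{MLS}(3)$, with $n=2$ and $|\xi_i(x)|\le1$, the norm $\|Z\|_\infty$ can be arbitrarily large. Hence Theorem 7 fails, with any constant, if the $N_i$ are replaced by fixed numbers depending only on $\kappa$.*

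*(iv) If $K$ is carried by $(0,\infty)$, the right side in Theorem 8 is the supremum of the left side over sums satisfying (8). Theorem 8 fails for each $p\in(2,3)$.*

**Remark 10** To compare with (1), let $X_1$ be uniform on $\{2,\dots,n\}$, let $X_2,\dots,X_n$ be independent signs, and let $f(x)=x_{x_1}$. For $p\ge2$, the bounds in (1) are at least $2(n-1)$ and $\sqrt{2(n-1)}$. At each $x$, at most two conditional versions are nonzero, and both are bounded by $2$. Our bounds are therefore independent of $n$.

Theorem 4 of Li and Liu (2024) is printed without absolute values, but they are needed. For $f=-\mathbb 1\{x_1=x_2\}$ with independent coordinates uniform on $k$ points, the printed bound is $4/k$, whereas $\|Z\|_2=\sqrt{k-1}/k$.

There are two limitations. We do not claim that the factor $4$ in the intensity is optimal. Also, a Poisson sum is unbounded, so (1) can be better for bounded differences and large $p$. If the $F_i(X_i,X_i')$ have a common law and $2\le p\le2n$, Lemma 12 below shows that our bound loses at most an absolute factor against the second bound in (1).

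**Remark 11** Several ingredients come from earlier work.

- Linearization at a random point goes back to Maurey and Pisier (Pisier, 1986).
- Applying a Beckner inequality to $Y^{p-1}$ is an idea of Boucheron et al. (2005), also used by Adamczak et al. (2022). Those proofs iterate over $p$. We fix $p$ and integrate over a shift, which preserves the constant of Lemma 5.
- Lemma 6 combines averaging over random subsets, as in Chatterjee (2008), with a comparison of generators in the spirit of Klein et al. (2006). The class of functions with convex second derivative is that of Utev (1985).

The decisive step in Lemma 6 is (4). It evaluates all $n$ terms at the same point $(Z_I,X)$, so that a bound on their sum is enough.

## 3. Applications to Concrete Random Variables

We treat the four classes considered by Li and Liu (2024). From now on, $C$ is an absolute constant, $G$ is a standard Gaussian variable, and

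$$M_r(x)=\sum_i\mathbb E|\xi_i(x)|^r .$$

**Lemma 12 (Corollary 2 in Latała, 1997)** *For i.i.d. symmetric $\eta_1,\dots,\eta_k$ and $p\ge2$, the norm $\|\sum_j\eta_j\|_p$ is comparable, up to absolute constants, to*

$$\sup\Big\{\frac pr\Big(\frac kp\Big)^{1/r}\|\eta_1\|_r:\ \max(2,p/k)\le r\le p\Big\}.$$

Combined with Theorem 7, this gives, under $\mathrm{MLS}(\kappa)$ and for $p\ge2$,

$$\|Z\|_p\le C\,\Big\|\sup_{2\le r\le p}T_r(X)\Big\|_p,\qquad T_r=\frac pr\Big(\frac{\kappa M_r}p\Big)^{1/r}. \tag{9}$$

### 3.1 Bounded Random Variables

Let $\mathbb P^{LC}(W\ge t)$ denote the least log-concave majorant of $t\mapsto\mathbb P(W\ge t)$.

**Corollary 13** *Let the $X_i$ be independent and $b>0$. Suppose that, for all $x$ and $i$,*

$$\xi_i(x)\le b,\qquad M_2(x)\le\sigma^2,\qquad\sum_j\mathbb E\,\xi_j(x)_+^3\le\beta\le\sigma^2b.$$

*Put $W=\sqrt{\sigma^2-\beta/b}\,G+b(N-\mathbb EN)$, where $N$ is an independent Poisson variable with mean $\beta/b^3$. Then for all real $s$ and $t$,*

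$$\mathbb E(Z-s)_+^3\le\mathbb E(W-s)_+^3,\qquad\mathbb P(Z\ge t)\le\frac{2e^3}9\,\mathbb P^{LC}(W\ge t).$$

**Remark 14** One may always take $\beta=\sigma^2b$. For sums, these bounds are due to Pinelis (2009), who also shows that the first is exact. Corollary 13 extends them to all functions with no loss. The first bound implies the comparison of all increasing exponential moments, and hence Bennett and Bernstein bounds of the kind in Maurer (2012).

### 3.2 Bernstein's Moment Condition

**Corollary 15** *Assume $\mathrm{MLS}(\kappa)$, and let $M_k(x)\le\frac12k!\,\sigma(x)^2b(x)^{k-2}$ for all integers $k\ge2$. Then for $p\ge2$,*

$$\|Z\|_p\le C\big(\sqrt{\kappa p}\,\|\sigma(X)\|_p+p\,\|b(X)\|_p\big).$$

Both parameters may be unbounded, and the dependence affects only the Gaussian term.

### 3.3 Weak-Exponential Random Variables

Let $\|\xi\|_{\psi_\alpha}=\inf\{t>0:\mathbb E\exp(|\xi/t|^\alpha)\le2\}$.

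**Corollary 16** *Assume $\mathrm{MLS}(\kappa)$ and $0<\alpha\le1$. Put $B(x)^2=\sum_i\|\xi_i(x)\|_{\psi_\alpha}^2$ and $b(x)=\max_i\|\xi_i(x)\|_{\psi_\alpha}$. Then for $p\ge2$,*

$$\|Z\|_p\le C_\alpha\big(\sqrt{\kappa p}\,\|B(X)\|_p+p^{1/\alpha}\|b(X)\|_p\big).$$

*In particular, for $t>0$,*

$$\mathbb P(|Z|\ge t)\le e^2\exp\Big(-c_\alpha\min\Big\{\frac{t^2}{\kappa\|B\|_\infty^2},\frac{t^\alpha}{\|b\|_\infty^\alpha}\Big\}\Big).$$

**Remark 17** For independent variables and $\alpha=1$, the tail bound is Theorem 4 of Maurer and Pontil (2021), up to constants. For a single Weibull variable, the square-function bound of Adamczak et al. (2022) grows like $p^{1/2+1/\alpha}$. Corollary 16 has the correct order $p^{1/\alpha}$.

### 3.4 Polynomial-Moment Random Variables

**Corollary 18** *Under $\mathrm{MLS}(\kappa)$, for $p\ge2$,*

$$\|Z\|_p\le C\Big(\sqrt{\kappa p\,\|M_2(X)\|_{p/2}}+p\big(\kappa\,\mathbb EM_p(X)\big)^{1/p}\Big).$$

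**Corollary 19** *Let the $X_i$ be independent, with $M_2(x)\le\sigma^2$ for all $x$. Let $h(y)=y_+^p$ or $|y|^p$, with $p\ge3$. Then for $0<\delta<1$ and $s\in\mathbb R$,*

$$\mathbb Eh(Z-s)\le\mathbb Eh\big(\delta^{(3-p)/2}\sigma G-s\big)+(1-\delta)^{3-p}\sum_i\mathbb Eh(Z-\mathbb E_iZ).$$

*In particular, $\mathbb E|Z|^3\le\sqrt{8/\pi}\,\sigma^3+\mathbb EM_3(X)$.*

**Remark 20** For sums, the last inequality is due to Pinelis (2013). Both constants are optimal: the first by the central limit theorem, and the second by taking one rare jump. Markov's inequality applied to $(Z-\delta t)_+$ gives a Nagaev-type bound on $\mathbb P(Z\ge t)$. Its Gaussian exponent tends to the optimal $t^2/(2\sigma^2)$ as $\delta\to1$.

## 4. Applications to Statistical Learning Theory

Vector-valued concentration, uniform deviations and Lipschitz stability all involve functions that are Lipschitz in each observation. The following bound treats such functions of dependent, heavy-tailed data.

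**Theorem 21** *Let the $X_i$ take values in a separable Banach space, and assume $\mathrm{MLS}(\kappa)$. For $p\ge2$, suppose that $m_p=\max_i(\mathbb E\|X_i\|^p)^{1/p}$ is finite, and put*

$$v^2=\Big\|\frac1n\sum_i\mathbb E_i\|X_i\|^2\Big\|_{p/2}\le m_p^2,\qquad\varepsilon_n=v\sqrt{\frac{\kappa p}n}+\frac{p\,\kappa^{1/p}m_p}{n^{1-1/p}} .$$

*(i) If $|f(x)-f(x')|\le\frac Ln\sum_i\|x_i-x_i'\|$, then $|Z|\le CL\delta^{-1/p}\varepsilon_n$ with probability at least $1-\delta$.*

*(ii) In a Hilbert space, $\|\frac1n\sum_i(X_i-\mathbb EX_i)\|\le C\delta^{-1/p}\varepsilon_n$ with probability at least $1-\delta$.*

**Remark 22** Part (i) applies to $\sup_{g\in\mathcal G}\frac1n\sum_i(g(X_i)-\mathbb Eg(X_i))$ for any countable class $\mathcal G$ of $L$-Lipschitz functions. It controls the deviation from the mean, which must be estimated separately. For dependent heavy-tailed data, the conditional moments $\mathbb E_i\|X_i\|^2$ are typically unbounded. A bound containing their supremum would then be infinite.

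## 5. Conclusion

Under a modified log-Sobolev inequality, the moments of a general function are controlled by a Poisson sum of its conditional versions, with optimal constant $e$. For independent variables satisfying (8), the comparison holds with constant one and sums are extremal. The smallest intensity for which Theorem 7 holds remains open.

## Appendix A. Proof of Theorem 9

### A.1 Part (i)

Fix $n$ and $\gamma>0$. Let the $X_i$ be independent Bernoulli variables with mean $\beta=e^{-\gamma p}$, and let $f(x)=\exp(\gamma\sum_ix_i)$. The event that all coordinates equal one gives

$$\|Z\|_p\ge1-e^{-\gamma n}\,\mathbb Ef(X)\longrightarrow1-e^{-\gamma n}\qquad(p\to\infty).$$

Since $|\xi_i(x)|\le(e^\gamma-1)f(x)|X_i'-\beta|$, we have $|S_c|\le(e^\gamma-1)f(X)U$. Here $U$ is independent of $X$ and is a sum of a Poisson$(cn)$ number of copies of $|X_1-\beta|$.

Now $\mathbb Ef(X)^p\le2^n$. Also $\mathbb Ee^{\gamma p|X_1-\beta|}\le1+e^{\gamma p\beta}\le3$, so $\mathbb Ee^{\gamma pU}\le e^{2cn}$. Using $U\le e^{\gamma U}/(e\gamma)$, we obtain

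$$\|S_c\|_p\le\frac{e^\gamma-1}{e\gamma}\,(2e^{2c})^{n/p}.$$

Letting $p\to\infty$ gives $C\ge e\gamma(1-e^{-\gamma n})/(e^\gamma-1)$. Now let $n\to\infty$ and then $\gamma\to0$. ■

### A.2 Parts (ii) and (iii)

Let $V$ have a positive law $\pi$ on $\{0,\dots,k\}$, and put $X=(\lfloor V/2\rfloor,\lceil V/2\rceil)$. Conditioning on one coordinate leaves at most two adjacent values of $V$, and each adjacent pair arises once. The sum in Definition 2 is therefore

$$\mathcal D_\pi(g)=\sum_{j<k}\frac{\pi_j\pi_{j+1}}{\pi_j+\pi_{j+1}}\,d_j,\qquad d_j=(g_{j+1}-g_j)\log\frac{g_{j+1}}{g_j}.$$

*Part (ii).* Take $\pi=(\frac12-\beta,\beta,\beta,\frac12-\beta)$ with $\beta\le1/4$. Every weight in $\mathcal D_\pi$ is at least $\beta/2$, and $d_j\ge4(\sqrt{g_{j+1}}-\sqrt{g_j})^2$. Hence

$$\mathrm{Ent}(g)\le\frac{\mathrm{Var}(g)}{\mathbb Eg}\le4\big(\max\sqrt g-\min\sqrt g\big)^2\le\frac6\beta\,\mathcal D_\pi(g).$$

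So $\mathrm{MLS}(\kappa)$ holds with $\kappa=6/\beta$. For $f=\mathbb 1\{V\ge2\}$ we have $|Z|=1/2$. The sum $S_{c\kappa}$ vanishes unless $V\in\{1,2\}$, and then its conditional variance is $c\kappa/4$. Thus, for $p<2$,

$$\mathbb E|S_{c\kappa}|^p\le2\beta\Big(\frac{3c}{2\beta}\Big)^{p/2}\longrightarrow0\qquad(\beta\to0).$$

*Part (iii).* We show by induction that, for every $k$, some $\pi$ satisfies $\mathrm{MLS}(\kappa)$ with $\kappa<3$. The case $k=0$ is trivial. Given such a $\pi$, put $\pi'=(1-\beta)\pi+\beta\delta_{k+1}$.

Let $\phi(x,y)=x\log(x/y)-x+y\ge0$, so that $\mathrm{Ent}(g)=\min_{y>0}\mathbb E\phi(g,y)$. Direct calculation gives

$$2\phi(x,y)+\frac{(y-z)^2}z-\phi(x,z)=\phi(x,y^2/z)\ge0 .$$

Let $\bar g=\mathbb E_\pi g$. Pinsker's inequality gives $(g_k-\bar g)^2/\bar g\le2\pi_k^{-2}\mathrm{Ent}_\pi(g)$. Also $\phi(g_{k+1},g_k)\le d_k$. Therefore

$$\mathrm{Ent}_{\pi'}(g)\le\mathrm{Ent}_\pi(g)+\beta\phi(g_{k+1},\bar g)\le(1+2\beta\pi_k^{-2})\,\kappa\,\mathcal D_\pi(g)+2\beta d_k .$$

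On the other hand, $\mathcal D_{\pi'}(g)=(1-\beta)\mathcal D_\pi(g)+\beta(1+o(1))d_k$ as $\beta\to0$, uniformly in $g$. The constant of $\pi'$ is thus at most $\max(\kappa,2)+o(1)$, which is below $3$ for small $\beta$.

Finally, $f=V$ satisfies $|\xi_i(x)|\le1$ and $\|Z\|_\infty\ge k/2$. A sum with a fixed number of terms is bounded independently of $k$. Letting $p\to\infty$ and then $k\to\infty$ proves the last assertion. ■

### A.3 Part (iv)

Put $\nu(dv)=v^{-2}\mathbb 1\{v\ge\delta\}K(dv)$. For $n\ge\nu(\mathbb R)$, let the $X_i$ be i.i.d. with law $(1-\nu(\mathbb R)/n)\delta_0+\nu/n$, and let $f(x)=\sum_ix_i$.

Condition (8) holds for $v>0$ because $X_i-\mathbb EX_i\le X_i$. It holds for $v\le0$ because $n\mathrm{Var}(X_1)\le K(\mathbb R)$. As $n\to\infty$ and then $\delta\to0$, the variable $Z$ converges in law to $W_K$. Fatou's lemma proves the first assertion.

For the second, let $n=1$, let $Z$ be a uniform sign, and let $K=(\delta_{-1}+\delta_1)/2$. The first three moments of $Z$ and $W_K$ agree, and their fourth moments are $1$ and $4$. As $a\to\infty$, Taylor's formula gives

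$$\mathbb E(a+W_K)_+^p-\mathbb E(a+Z)_+^p=3\binom p4a^{p-4}+O(a^{p-5}).$$

For $2<p<3$, this is eventually negative. ■

## Appendix B. Proofs of Sections 3 and 4

### B.1 Proof of (9)

Given $X=x$, let $\nu=4\kappa\sum_i\mathrm{Law}(\epsilon\,\xi_i(x))$, where $\epsilon$ is an independent sign. Then $S_{4\kappa}$ is the limit in law of sums of $k$ i.i.d. variables with law $(1-\nu(\mathbb R)/k)\delta_0+\nu/k$. These satisfy $k\,\mathbb E|\eta_1|^r=4\kappa M_r(x)$. Lemma 12 and Fatou's lemma bound the conditional $L_p$ norm of $S_{4\kappa}$ by $C\sup_rT_r(x)$. Now apply Theorem 7. ■

### B.2 Proof of Corollary 13

For $h(y)=y_+^3$, the function $\psi_y$ is nonnegative, nondecreasing and convex. So for $v\le b$,

$$\psi_y(v)\le\psi_y(0)+\frac{v_+}b\big(\psi_y(b)-\psi_y(0)\big).$$

This gives (2) with $\rho=0$ and $K=(\sigma^2-\beta/b)\delta_0+(\beta/b)\delta_b$. Lemma 6 proves the first bound. For any two random variables, the first bound for all $s$ implies the second (Pinelis, 2009, Theorem 1.2 and Remark 1.5). ■

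### B.3 Proofs of Corollaries 15, 16 and 18

In each case we bound $T_r$ and apply (9).

Under Bernstein's condition, log-convexity of $r\mapsto M_r$ gives $M_r\le r^r\sigma^2b^{r-2}$ for real $r\ge2$. Hence

$$T_r\le(\sqrt{\kappa p}\,\sigma)^{2/r}(pb)^{1-2/r}\le\sqrt{\kappa p}\,\sigma+pb.$$

For Corollary 16, the standard estimate $\|\xi\|_r\le C_\alpha r^{1/\alpha}\|\xi\|_{\psi_\alpha}$ gives

$$T_r\le C_\alpha\big(rp^{2/r-1}\big)^{1/\alpha-1}(\sqrt{\kappa p}\,B)^{2/r}(p^{1/\alpha}b)^{1-2/r}.$$

The logarithm of $rp^{2/r-1}$ is convex in $1/r$. On $[2,p]$, this factor is therefore at most $\max(2,p^{2/p})<3$. The tail bound follows from $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}$.

For Corollary 18, put $R=\max\{\sqrt{\kappa pM_2},\,p(\kappa M_p)^{1/p}\}$. The inequality $\kappa M_r\le p(R/p)^r$ holds at $r=2$ and $r=p$. By log-convexity it holds between them, so $T_r\le R$. ■

### B.4 Proof of Corollary 19

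The function $h''$ is convex and homogeneous of degree $p-2$. Thus $h''(y+w)\le\delta^{3-p}h''(y)+(1-\delta)^{3-p}h''(w)$, and

$$v^2\psi_y(v)\le\delta^{3-p}v^2\psi_y(0)+(1-\delta)^{3-p}h(v).$$

Apply Lemma 6, with $K$ the point mass of weight $\delta^{3-p}\sigma^2$ at zero and $\rho(x)=(1-\delta)^{3-p}\sum_i\mathbb Eh(\xi_i(x))$. ■

### B.5 Proof of Theorem 21

Jensen's inequality and the Lipschitz condition give $M_r(X)\le(2L/n)^r\sum_i\mathbb E_i\|X_i\|^r$. Part (i) follows from Corollary 18 and Markov's inequality.

For (ii), apply (i) to $f(x)=\|\frac1n\sum_i(x_i-\mathbb EX_i)\|$. To bound its mean, apply Theorem 7 with $p=2$ to each coordinate of the sample mean in an orthonormal basis. Summing gives

$$\mathbb Ef(X)^2\le\frac{4e^2\kappa}{n^2}\sum_i\mathbb E\|X_i\|^2\le\frac{4e^2\kappa v^2}n.$$

Hence $\mathbb Ef(X)\le C\varepsilon_n$. ■
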